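\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\mD}{\mathcal D}
\newcommand{\mX}{\mathcal X}
\newcommand{\bF}{\mathbf F}
\newcommand{\Clear}{\textsc{Clear}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}

\title{An Adaptive Multistep Frank-Wolfe Method\\ Beats Every Polynomial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe flow can be made to converge at rate $O(1/t^c)$ for any $c$,
yet its standard Runge-Kutta discretizations guarantee only $O(1/k)$. We show
that in finite dimension this loss can be avoided. We construct an explicit
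Runge-Kutta method, with adaptively chosen coefficients, whose error after $k$
evaluations of the Frank-Wolfe vector field is $k^{-\Omega(\log k)}$. The bound
holds for every smooth convex objective and every compact convex set, and the
constant in the exponent depends only on the dimension. The method never sees a
gradient or a function value. It rests on a more general result: any black-box
iteration that makes sufficient progress on an unknown convex function can be
accelerated beyond every polynomial rate, using its outputs alone. Our bounds
count oracle calls, not the computation between calls.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}
\underset{x\in\mD}{\mathrm{minimize}}\quad f(x),
\label{eq:main}
\end{equation}
in which $f:\R^n\to\R$ is convex with $L$-Lipschitz gradient, and $\mD$ is a
compact convex set of diameter $D$. Write $f^*$ for the optimal value. The
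Frank-Wolfe method iterates
\[
x^{(k+1)}=x^{(k)}+\gamma^{(k)}\big(s(x^{(k)})-x^{(k)}\big),
\qquad s(x)\in\argmin_{s\in\mD}\nabla f(x)^Ts .
\tag{FW}
\]
We call $s(x)$, the answer of the linear minimization oracle (LMO) to the
gradient, the \emph{atom} at $x$. The general guarantee for (FW) is an error of
$O(1/k)$ \citep{jaggi}, and line search does not remove the zig-zagging behind
this rate \citep{canon}. Faster rates are known under curvature, growth or
facial assumptions \citep{bach,wirth,pokutta}.

\paragraph{The flow and its discretizations.}
Iteration (FW) is the Euler scheme for
\[
\dot x(t)=\gamma(t)\big(s(x(t))-x(t)\big),
\tag{FWFlow}
\]
a system that goes back to \citet{jacimovic}. \citet{chen22} pointed out that
for $\gamma(t)=c/(c+t)$ the flow has error $O(1/t^c)$, with $c$ as large as one
likes. They tried to carry this speed over to a discrete method. Their
conclusion was negative: under conditions on the tableau, a Runge-Kutta scheme
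of any order keeps the worst case $1/k$. By averaging atoms, \citet{chen23}
later obtained a local rate approaching $O(1/k^{3/2})$ for strongly convex $f$,
after manifold identification. \citet{harks} gave a further obstruction for
prescribed step sizes, already in the plane.

This leaves the basic question open. An integrator learns about
\eqref{eq:main} only by evaluating the discontinuous field $s(x)-x$. Can any
such method be arbitrarily fast, as the flow is, with no assumption beyond
smoothness and convexity? We answer as follows.

\begin{itemize}
\item (Positive result.) Yes. In every fixed dimension, an explicit Runge-Kutta
method with adaptive coefficients reaches error $\epsilon LD^2$ after
$\exp\big(O(\sqrt{\log(1/\epsilon)})\big)$ evaluations. A single method is thus
$O(1/k^c)$ for all $c$ at once. It need not know $L$ or $\mD$
(Theorem~\ref{thm:fw}).

\item (General result.) The same acceleration applies to every black-box
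descent method for a convex function, smooth or not
(Theorem~\ref{thm:descent} and Corollary~\ref{cor:descent}).

\item (Limitations.) The constants depend on $n$. Some dependence is necessary,
because a combination of $k\le n/2$ atoms can have error $\Omega(LD^2/k)$
\citep{jaggi}. Our constants are very large, and we do not bound the work done
between evaluations. The result concerns what discretizations can achieve, and
is not a practical solver.
\end{itemize}

\paragraph{Other oracles.}
Methods that receive more information can be faster. Away steps give linear
convergence for strongly convex objectives on polytopes \citep{lacoste}.
\citet{halbey} need only $O(\log(1/\epsilon))$ calls on any compact convex set
in fixed dimension. Both approaches read the gradient, and the second also calls
the LMO in directions of its own choosing, so neither can be run from the field
of (FWFlow). Comparison oracles \citep{karabag} let the method choose both points
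to be compared, from which it can estimate a gradient direction. In our setting
the oracle chooses the second point. Convexity is the essential structure:
without it, finding fixed points \citep{hirsch} or stationary points
\citep{vavasis} takes a power of $1/\epsilon$ queries in fixed dimension.

\section{From continuous time to black-box descent}

The speed of (FWFlow) comes from one inequality,
\[
\frac{d}{dt}\big(f(x(t))-f^*\big)
=\gamma(t)\,\nabla f(x(t))^T\big(s(x(t))-x(t)\big)
\le-\gamma(t)\big(f(x(t))-f^*\big).
\]
Its discrete counterpart says that a very short Euler step
$x^+=x+\Delta(s(x)-x)$ lowers $f$, unless $x$ is already nearly optimal. We use
little more than this, and we do not try to follow the trajectory.

Let $\mX\subset\R^n$ be a known nonempty compact convex set. A \emph{query} is a
point $x\in\mX$. It is answered by an arbitrary point $x^+\in\mX$, which may
depend on the whole history. For a continuous function $F$ on $\mX$, put
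$\osc F=\max_\mX F-\min_\mX F$.

\begin{theorem}[Descent certificate]
\label{thm:descent}
For each $n$ there is a constant $C_n$ with the following property. Given $\mX$
and $\epsilon\in(0,1/2]$, a deterministic procedure makes
\[
N\le\exp\Big(C_n\sqrt{\log(1/\epsilon)}\Big)
\]
queries $x_1,\dots,x_N$. Whatever the answers, it then returns weights
$\alpha_t\ge0$ with $\sum_t\alpha_t=1$ such that
\begin{equation}
\sum_{t=1}^N\alpha_t\big(F(x_t)-F(x_t^+)\big)\le\epsilon\,\osc F
\qquad\text{for every continuous convex }F:\mX\to\R .
\label{eq:cert}
\end{equation}
\end{theorem}

The weights play the role of the accuracy certificates of \citet{nemirovski}.
One set of weights serves every convex function, so the procedure does not need
to know which one is being minimized.

\begin{corollary}[Acceleration from iterates alone]
\label{cor:descent}
Let $T:\mX\to\mX$ be any map. Suppose that a continuous convex $F$ with minimum
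$F^*$ satisfies $F(x)-F(T(x))\ge\nu\,(F(x)-F^*)^p$ on $\mX$, for some $\nu>0$
and $p\ge1$. Answer each query by $x^+=T(x)$. Then $\hat x=\sum_t\alpha_tx_t$
satisfies
\[
F(\hat x)-F^*\le(\epsilon\,\osc F/\nu)^{1/p}.
\]
\end{corollary}

This is \eqref{eq:cert} combined with Jensen's inequality for the convex
function $(F-F^*)^p$. There is no assumption on the continuity of $T$, on the
smoothness of $F$, or on the angle between the step and a subgradient.

\section{Adaptive Runge-Kutta multistep methods}

\subsection{The adaptive Runge-Kutta family}

After the step sizes are absorbed into the coefficients, a whole run of an
explicit Runge-Kutta (RK) scheme for (FWFlow) from $x^{(0)}\in\mD$ has the form
\begin{equation}
\bar x_i=x^{(0)}+\sum_{j<i}A_{ij}\xi_j,\qquad
\xi_i=s(\bar x_i)-\bar x_i\quad(i=1,\dots,q),\qquad
\hat x=x^{(0)}+\sum_{i=1}^q\beta_i\xi_i .
\label{eq:rk}
\end{equation}
For the methods of \citet{chen22}, $A$ and $\beta$ are fixed in advance. We call
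\eqref{eq:rk} an \emph{adaptive RK method} if row $i$ of $A$ may depend on
$\xi_1,\dots,\xi_{i-1}$, and if the stopping time $q$ and the weights $\beta$ may
depend on the stages seen. Each stage costs one gradient and one LMO call, and
reveals only the atom. As usual for RK schemes, stage points may lie outside
$\mD$.

\subsection{Adaptive RK convergence behavior}

The proofs are deferred to the appendices.

\begin{theorem}[Positive result]
\label{thm:fw}
For each $n$ there are a constant $C_n'$ and a deterministic adaptive RK method
whose only inputs are $x^{(0)}\in\mD$ and $\epsilon\in(0,1/2]$, with the
following property. On every problem \eqref{eq:main}, and however the LMO breaks
ties, the method stops after
\[
q\le\exp\Big(C_n'\sqrt{\log(1/\epsilon)}\Big)
\]
stages. Its output $\hat x$ is a convex combination of atoms, hence lies in
$\mD$, and $f(\hat x)-f^*\le\epsilon LD^2$.
\end{theorem}

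Equivalently, once $k$ is large in terms of $n$, a budget of $k$ stages gives
\[
f(\hat x)-f^*\le LD^2\,k^{-(\log k)/(C_n')^2}.
\]
Restarting with doubled budgets gives a rate of the same form with no horizon
fixed in advance.

\begin{proposition}[Feasibility]
\label{prop:feasible}
If $\mD$ is known, the guarantee of Theorem~\ref{thm:fw} is also met by a method
that evaluates $s(x)$ only at points $x\in\mD$ and has no other access to $f$.
\end{proposition}

\section{Choosing the stages}
\label{sec:procedure}

We now describe the procedure of Theorem~\ref{thm:descent}. The inequality
$F(x^+)<F(x)$ excludes minimizers only from a ray, so it gives no cutting plane.
Instead we eliminate the convex functions that decrease at every query.

The procedure works with tuples of $r+1$ such functions that resemble barycentric
coordinates on an $r$-simplex. Each tuple has a weighted average to be minimized.
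Restrict attention to tuples whose sublevel set lies in a known box. If these
share a near-minimizer, we \emph{zoom} in on it, which magnifies the decrease
that every query must produce. If they do not, we can build from them a tuple of
$r+2$ functions, and we eliminate all such tuples beforehand by a \emph{lift}.
Helly's theorem stops the lifts at $r=n$. When no tuple is left in the box, the
remaining sublevel sets share a point outside it, and we \emph{grow} the box.

\paragraph{Constants.}
If $\mX$ is a point, one query suffices. Otherwise, passing to the affine hull,
we may assume that $n\ge1$ and that $\mX$ has interior. Put
\[
a=(n+1)(6n+7),\qquad b=(n+1)(a+1),\qquad M=b^{4J},\qquad e_0=J/2^{n+2}.
\]
Here $J$ is the least integer $J\ge J_0(n)$ with $M^{e_0}\ge M/\epsilon$. The
threshold $J_0(n)$ is large enough for all the estimates below, and in particular
for $e_0\ge9$. Since $\log M^{e_0}$ is proportional to $J^2$,
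\begin{equation}
J=O_n\big(\sqrt{\log(1/\epsilon)}\big).
\label{eq:J}
\end{equation}

\paragraph{Tasks.}
Call $F:\mX\to\R$ \emph{$\sigma$-descending} if it is continuous and convex, and
$F(x^+)\le F(x)-\sigma$ for every query made so far. For $\sigma>0$ this property
is preserved by finite maxima, sums, convex combinations and the addition of
constants. Multiplying $F$ by $t>0$ multiplies $\sigma$ by $t$.

A \emph{task} consists of a rank $r\in\{0,\dots,n\}$, anchors
$y_0,\dots,y_r\in\mX$ with average $\bar y$, an $n$-dimensional simplex
$Q\subset\mX$, and numbers $\theta,\sigma,V>0$ and $H\ge1$. A \emph{candidate}
for the task is a tuple $\bF=(F_0,\dots,F_r)$ of $\sigma$-descending functions
such that, with $\delta_{ij}$ the Kronecker symbol,
\begin{itemize}
\item[(C1)] $F_i(y_j)\le\delta_{ij}$ for all $i,j$, and $\sum_iF_i\ge1-\theta$ on
$\mX$;
\item[(C2)] $F_i\le H$ on $\mX$ for all $i$;
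\item[(C3)] the set $S(\bF)=\{x\in\mX:\max_iF_i(x)\le2\}$ contains $Q$ and has
volume at most $V$.
\end{itemize}
The componentwise maximum of finitely many candidates is again a candidate. A
task is \emph{cleared} when it has no candidate. New queries can only remove
candidates, so a cleared task stays cleared.

Fix a simplex $Q_*\subset\mX$ of largest volume. A \emph{fresh} task is one
created with
\[
\theta=1/M,\qquad V=\vol\mX,\qquad Q=(1-1/H)\,\bar y+Q_*/H .
\]
For a fresh task, (C3) follows from (C1) and (C2) by convexity.

\paragraph{The procedure \Clear.}
If $\sigma>\theta$, the task is \emph{terminal}: query $\bar y$ and return.

Otherwise keep a working simplex $W$, initially $Q$. Let $B\subset\R^n$ be the
open convex set of points whose barycentric coordinates with respect to $W$ all
lie in $(-M,M)$. A \emph{grid point} is a point of $B\cap\mX$ whose barycentric
coordinates are multiples of $M^{-10}$. A candidate is \emph{trapped} if
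$S(\bF)\subset B$. While a candidate exists, perform the following \emph{round}.

\begin{enumerate}
\item \textbf{Lift.} If $r<n$, then for every $(r+2)$-tuple of grid points, run
\Clear\ on the fresh task of rank $r+1$ with these anchors and with
\[
\sigma'=\sigma/H,\qquad H'=M^7H .
\]

\item \textbf{Zoom.} If a trapped candidate exists, take the point $x_\circ$ of
Lemma~\ref{lem:center}. Run \Clear\ on the task of rank $r$ with anchors
$(1-\theta)x_\circ+\theta y_j$, simplex $Q'=(1-\theta)x_\circ+\theta W$, and
\[
\theta'=b\theta,\qquad\sigma'=\frac{\sigma}{2\theta},\qquad
H'=\frac{(2n+1)H}{\theta},\qquad V'=(2M)^n\,n!\,\vol W .
\]

\item \textbf{Grow.} If a candidate still exists, take a point $x\notin B$ that
lies in $S(\bF)$ for every candidate $\bF$ (Lemma~\ref{lem:clear}). Some
barycentric coordinate of $x$ has absolute value at least $M$. Replace the
corresponding vertex of $W$ by $x$.
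\end{enumerate}

The vertex exchange in the last step is the one used to build barycentric
spanners \citep{awerbuch}. Every decision depends only on $\mX$, $\epsilon$ and
the past queries and answers. The whole procedure runs \Clear\ on the \emph{root
task}: the fresh task of rank $0$ with any anchor, $H=1$ and $\sigma=\epsilon/M$.

Each zoom gains a power of $M$ in precision, and a zoomed task turns out to need
at most $2n+2$ rounds. Each lift costs a power of $M$, but lifts are nested at
most $n$ deep. Balancing the two costs produces the exponent
$\sqrt{\log(1/\epsilon)}$. We do not know whether a power of $\log(1/\epsilon)$
queries is enough in Theorem~\ref{thm:descent}.

\appendix

\section{Task parameters}

Besides the separation of convex sets, the proofs use two classical facts.
\emph{Helly's theorem} says that a family of compact convex sets in $\R^n$ has a
common point if every $n+1$ or fewer of them do. The \emph{minimax theorem} says
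that for continuous convex $F_0,\dots,F_r$ on $\mX$, some probability vector
$\lambda$ satisfies $\sum_i\lambda_iF_i\ge\min_\mX\max_iF_i$ on $\mX$.

\begin{lemma}
\label{lem:params}
Every task that descends from the root satisfies
\[
M^{-1}\le\theta\le M^{-3/4}\qquad\text{and}\qquad H/\sigma\le M^{J/2}.
\]
A chain of nested zooms that starts at a fresh task has length at most $J$.
\end{lemma}

\begin{proof}
Let $e_r=2^r(e_0+9)-9$. Then $e_{r+1}=2e_r+9$, and $e_r+1\le2^{n+1}e_0=J/2$ for
$r\le n$. We show by induction on $r$ that fresh tasks of rank $r$ have
$H/\sigma\le M^{e_r}$. For the root this holds by the choice of $J$.

Take a fresh task of rank $r$ that obeys this bound. Since $H\ge1$, it has
$\sigma\ge M^{-J/2}$. After $j\le J$ zooms we have $\theta=b^j/M\le M^{-3/4}$.
Each of these zooms multiplies $\sigma$ by $1/(2\theta)\ge M^{1/2}$, and
multiplies $H/\sigma$ by $4n+2\le b$. After $J$ zooms we would have
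$\sigma\ge1>\theta$, so the chain has ended by then. Along the chain,
$H/\sigma\le b^JM^{e_r}\le M^{e_r+1}$.

A lift is called only from a nonterminal task, where $\sigma\le1$. The new task
then has
\[
H'/\sigma'=M^7H^2/\sigma\le M^7(H/\sigma)^2\le M^{e_{r+1}}. \qedhere
\]
\end{proof}

In particular the recursion has bounded depth, nonterminal tasks have
$H\le M^{J/2}$, and $\theta$ is as small as we wish in terms of $n$.

For a candidate $\bF$, let $m=m_\bF=\min_\mX\max_iF_i$. Let $\lambda$ be the
minimax vector of least norm, and put
\[
G_\bF=\sum_i\lambda_iF_i-m\ \ge0 .
\]
By (C1) we have $F_i(\bar y)\le1/(r+1)$, and $\max_iF_i\ge(1-\theta)/(r+1)$ on
$\mX$. Evaluating $G_\bF\ge0$ at $y_j$ gives $\lambda_j\ge m$ for every $j$, and
hence $\lambda_j\le1-rm\le m+\theta$. In summary,
\begin{equation}
\frac{1-\theta}{r+1}\le m\le\frac1{r+1},\qquad
m\le\lambda_j\le m+\theta,\qquad
G_\bF(y_j)\le\theta .
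\label{eq:basic}
\end{equation}

\section{Flattening}

Suppose that $r+2$ convex functions cannot all be small at one point, although
any $r+1$ of them can. The next lemma rescales them into approximate barycentric
coordinates.

\begin{lemma}[Flattening]
\label{lem:flat}
Let $r<n$. Let $E_0,\dots,E_{r+1}$ be continuous convex functions on $\mX$, and
let $x_0,\dots,x_{r+1}\in\mX$ satisfy
\[
E_i(x_j)\le0\quad(i\ne j),\qquad E_i(x_i)\le M^J .
\]
Suppose that $\max_iE_i\ge M^{-2}$ on $\mX$. Then there are points
$w_0,\dots,w_{r+1}\in\mX$ and functions $\hat E_i=t_iE_i+c_i$, with
$M^2/E_i(x_i)\le t_i\le M^6$ and $c_i\le1$, such that for all $i,j$,
\[
\hat E_i(w_j)\le\delta_{ij},\qquad E_i(w_j)\le2E_i(x_i),\qquad
\sum_i\hat E_i\ge1-\frac1{2M}\ \text{ on }\mX .
\]
\end{lemma}

\begin{proof}
Write $\gamma=M^{-2}$. The set
\[
\mathcal U=\{u\in\R^{r+2}:\text{ some }x\in\mX\text{ has }E_i(x)<u_i
\text{ for all }i\}
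\]
is nonempty, open and convex. Let $\Omega=(0,\infty)^{r+2}\setminus\mathcal U$.
It contains $(\gamma,\dots,\gamma)$. Every $z\in\Omega$ has $z_j\le E_j(x_j)$ for
all $j$, since otherwise $x_j$ would show that $z\in\mathcal U$. Define
\[
\Phi(z)=\sum_i\phi(z_i),\qquad
\phi(\zeta)=\frac{\log\zeta}{M}-\frac\gamma\zeta .
\]
The set $\Omega$ is bounded and relatively closed in the open orthant, and
$\phi(\zeta)\to-\infty$ as $\zeta\to0$. So $\Phi$ has a maximizer $z$ on
$\Omega$. From $\Phi(z)\ge\Phi(\gamma,\dots,\gamma)$ and
$\log(z_i/\gamma)\le(J+2)\log M\le M$ we get $\sum_i\gamma/z_i\le2(r+2)$.
Therefore the numbers $p_i=\phi'(z_i)=(1/M+\gamma/z_i)/z_i$ satisfy
\begin{equation}
p_iz_i\ge\frac1M,\qquad p_i\le\frac{(2r+5)(2r+4)}{\gamma}\le M^3 .
\label{eq:p}
\end{equation}

Since $z\notin\mathcal U$, there is a vector $p'\neq0$ with $(p')^T(u-z)>0$ on
$\mathcal U$. Suppose that $p^Tv>0$. Then $\Phi(z+hv)>\Phi(z)$ for small $h>0$,
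so $z+hv\in\mathcal U$, and so $(p')^Tv>0$. It follows that $p'$ is a positive
multiple of $p$. For every $x\in\mX$ the vector $(E_i(x))_i$ lies in the closure
of $\mathcal U$. Hence
\begin{equation}
\sum_ip_i(E_i-z_i)\ge0\quad\text{on }\mX .
\label{eq:support}
\end{equation}
Now set
\[
t_i=M^3p_i,\qquad\kappa=\frac{1-1/(2M)}{r+2},\qquad
\hat E_i=\kappa+t_i(E_i-z_i).
\]
Then $c_i\le1$. The bounds on $t_i$ follow from \eqref{eq:p} and
$z_i\le E_i(x_i)$. The bound on $\sum_i\hat E_i$ follows from \eqref{eq:support}.

Fix $j$, and let $u_i=z_i+(\delta_{ij}-\kappa)/t_i$. By \eqref{eq:p},
$|u_i-z_i|\le1/t_i\le z_i/2$. For $\zeta\ge z_i/2$ we have
\[
|\phi''(\zeta)|=\frac1{M\zeta^2}+\frac{2\gamma}{\zeta^3}\le\frac{16p_i}{z_i}.
\]
Taylor's theorem and \eqref{eq:p} now give
\[
\Phi(u)-\Phi(z)\ge\frac{1-(r+2)\kappa}{M^3}-\sum_i\frac{8p_i}{z_it_i^2}
\ge\frac1{2M^4}-\frac{8(r+2)}{M^5}>0 .
\]
Thus $u\in\mathcal U$, and some $w_j\in\mX$ has $E_i(w_j)<u_i$ for all $i$. This
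gives both $\hat E_i(w_j)\le\delta_{ij}$ and $E_i(w_j)\le2z_i\le2E_i(x_i)$.
\end{proof}

\section{A common center for the trapped candidates}

In this section we consider a nonterminal task at the end of the lift step of one
of its rounds. We assume that
\begin{equation}
\text{the tasks called in this lift step are cleared, and }
W\subset S(\bF)\text{ for every candidate }\bF .
\label{eq:invariant}
\end{equation}
Lemma~\ref{lem:clear} verifies this assumption.

\begin{lemma}[Transfer]
\label{lem:transfer}
Let $\bF$ be a trapped candidate. Let $P$ be a $\sigma$-descending function with
\begin{equation}
P(y_j)\le\theta\ \text{ for all }j,\qquad P\le2(r+1)\ \text{ on }W,\qquad
P\le(r+1)H\ \text{ on }\mX .
\label{eq:P}
\end{equation}
Suppose that $x\in\mX$ and $\eta\ge0$ satisfy
$\max_iF_i(x)\le\frac1{r+1}+2\theta$ and $P(x)\le\eta$. Then some $x'\in\mX$
satisfies
\[
\max_iF_i(x')\le m_\bF+\theta^2,\qquad P(x')\le\eta+(6n+7)\theta^2 .
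\]
\end{lemma}

\begin{proof}
Write $m=m_\bF$ and $\tau=6(r+1)\theta\le1/2$. Define
\[
E_i=F_i-m\quad(0\le i\le r),\qquad E_{r+1}=P-\eta-\tau\theta .
\]
Since $M^{-2}\le\theta^2$, it is enough to find $x'$ with
$\max_iE_i(x')<M^{-2}$. Suppose that there is none.

Let $x_j=(1-\tau)x+\tau y_j$ for $j\le r$, and let $x_{r+1}$ minimize
$\max_iF_i$. By \eqref{eq:basic}, $F_i(x)\le m+3\theta$ and $\tau m\ge3\theta$.
So for $i,j\le r$,
\[
F_i(x_j)\le(1-\tau)(m+3\theta)+\tau\delta_{ij}\le m+\tau\delta_{ij},
\qquad P(x_j)\le\eta+\tau\theta .
\]
Hence $E_i(x_j)\le0$ for all $i\ne j$ in $\{0,\dots,r+1\}$. Moreover
$E_j(x_j)\le\tau$ for $j\le r$, and $E_{r+1}(x_{r+1})\le(r+1)H\le M^J$.

If $r=n$, then any $n+1$ of the $n+2$ sets $\{E_i\le0\}$ meet. By Helly's theorem
they all meet, which is a contradiction.

If $r<n$, apply Lemma~\ref{lem:flat}. The multipliers satisfy
$t_i\ge M^2/((r+1)H)\ge1/H$, so each $\hat E_i$ is $(\sigma/H)$-descending. We
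have $E_i\le2(r+1)$ on $W$ and $E_i\le(r+1)H$ on $\mX$, and therefore
\[
\hat E_i\le M^7\ \text{ on }W,\qquad\hat E_i\le M^7H\ \text{ on }\mX .
\]
Also $F_i(w_j)\le m+2\tau\le2$ for $i\le r$. As $\bF$ is trapped, every $w_j$
lies in $B$.

We next move $w_j$ to the grid. Let $\omega_0,\dots,\omega_n$ be its barycentric
coordinates. For $l=1,\dots,n$, choose $v_l\in[0,1/M)$ such that
$(1-M^{-9})\omega_l+M^{-9}v_l$ is a multiple of $M^{-10}$. Put
$v_0=1-\sum_{l\ge1}v_l\ge0$, and let $v\in W$ have coordinates $v_0,\dots,v_n$.
Then $w_j'=(1-M^{-9})w_j+M^{-9}v$ is a grid point, and by convexity
\[
\hat E_i(w_j')\le\delta_{ij}+M^{-2}.
\]
The functions $\hat E_i-M^{-2}$ have sum at least
$1-1/(2M)-(r+2)M^{-2}\ge1-1/M$. So they form a candidate for the fresh task with
anchors $w_0',\dots,w_{r+1}'$ that was called in the lift step. This contradicts
\eqref{eq:invariant}.
\end{proof}

\begin{lemma}[Common center]
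\label{lem:center}
There is a point $x_\circ\in\mX$ such that every trapped candidate $\bF$
satisfies
\[
G_\bF(x_\circ)\le a\theta^2\qquad\text{and}\qquad\max_iF_i(x_\circ)\le3/2 .
\]
\end{lemma}

\begin{proof}
For each $\bF$ these conditions define a compact convex set. By Helly's theorem
it is enough to treat $n+1$ trapped candidates $\bF^1,\dots,\bF^{n+1}$, not
necessarily distinct. Put
\[
U_i=\max_{1\le l\le n+1}F_i^l,\qquad\Psi=\sum_iU_i-1,\qquad
P_l=\max\{\Psi,G_{\bF^1},\dots,G_{\bF^l}\},
\]
with $P_0=\Psi$. Each $P_l$ is $\sigma$-descending. It satisfies \eqref{eq:P} by
(C1), (C2), \eqref{eq:basic} and \eqref{eq:invariant}. We claim that for
$l=0,\dots,n+1$ there is a point $x^l\in\mX$ with
\[
P_l(x^l)\le l(6n+7)\theta^2,\qquad\max_iU_i(x^l)\le\frac1{r+1}+2\theta .
\]
For $l=0$ take $x^0=\bar y$. Given $x^l$, apply Lemma~\ref{lem:transfer} to
$\bF^{l+1}$ and $P_l$, with $x=x^l$ and $\eta=l(6n+7)\theta^2$. Call the
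resulting point $x^{l+1}$. It has $G_{\bF^{l+1}}(x^{l+1})\le\theta^2$, so the
bound on $P_{l+1}(x^{l+1})$ holds. In particular $\Psi(x^{l+1})\le a\theta^2$.

The differences $U_i-F_i^{l+1}$ are nonnegative, and by (C1) their sum is at most
$\Psi+\theta$. Hence
\[
U_i(x^{l+1})\le m_{\bF^{l+1}}+\theta^2+a\theta^2+\theta\le\frac1{r+1}+2\theta .
\]
This proves the claim. The point $x^{n+1}$ serves all $n+1$ candidates.
\end{proof}

\begin{lemma}[Zoom]
\label{lem:zoom}
Once the task called in the zoom step is cleared, no trapped candidate remains.
\end{lemma}

\begin{proof}
Suppose that $\bF$ remains. It was already a trapped candidate when $x_\circ$ was
chosen, so Lemma~\ref{lem:center} applies to it. Let
$\mu_i=\lambda_i/(m+\theta)$, which lies in $[1/2,1]$ by \eqref{eq:basic}. Define
\[
F_i'=\frac{\mu_i}{\theta}\big(F_i-(1-\theta)F_i(x_\circ)\big).
\]
We show that $\bF'$ is a candidate for the zoomed task, which is a contradiction.

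Each $F_i'$ is $\sigma/(2\theta)$-descending. By convexity,
$F_i'((1-\theta)x_\circ+\theta y)\le\mu_iF_i(y)$ for all $y\in\mX$. This gives
the anchor inequalities in (C1), and also $Q'\subset S(\bF')$. Next,
$\sum_i\lambda_iF_i\ge m$ on $\mX$ and $m+\theta\ge1/(n+1)$, so
\[
\sum_iF_i'\ge\frac{m-(1-\theta)(m+a\theta^2)}{\theta(m+\theta)}
\ge\frac{m-a\theta}{m+\theta}
=1-\frac{(a+1)\theta}{m+\theta}\ge1-b\theta .
\]
This proves (C1). From (C1) for $\bF$ we get
$F_i(x_\circ)\ge1-\theta-3r/2\ge-2n$. So $F_i'\le(H+2n)/\theta\le H'$, which is
(C2). Finally, $F_i'(x)\le2$ implies $F_i(x)\le3/2+4\theta\le2$. Thus
$S(\bF')\subset S(\bF)\subset B$. Since $\vol B\le(2M)^n\,n!\,\vol W=V'$,
condition (C3) holds too.
\end{proof}

\section{Black-box descent result}

\begin{lemma}
\label{lem:clear}
On every task that descends from the root, \Clear\ is well defined, performs at
most $1+\log_M(V/\vol Q)$ rounds, and leaves the task cleared.
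\end{lemma}

\begin{proof}
The recursion has bounded depth, so by induction we may assume the statement for
all tasks called by the given one.

Suppose that the task is terminal. A candidate that survives the query at
$\bar y$ would have
$\sum_iF_i(\bar y^+)\le\sum_iF_i(\bar y)-\sigma\le1-\sigma<1-\theta$. This
violates (C1), so the task is cleared.

Suppose that the task is not terminal. We maintain the property that
$W\subset S(\bF)$ for every candidate. It holds at the start by (C3). If it holds
at the start of a round, then \eqref{eq:invariant} holds after the lift step. So
$x_\circ$ exists, and by Lemma~\ref{lem:zoom} no candidate is trapped after the
zoom step.

Assume that candidates remain. If $\bF^1,\dots,\bF^l$ are candidates, then so is
their componentwise maximum $\bF$, and $S(\bF)=\bigcap_jS(\bF^j)$. As $\bF$ is
not trapped, this intersection is not contained in $B$. The compact sets
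$S(\bF)\setminus B$ therefore have the finite intersection property. So they have
a common point $x$, as the grow step requires.

By convexity, the new simplex $W$ lies in $S(\bF)$ for every candidate. In
particular its volume is at most $V$. The exchange multiplies $\vol W$ by the
absolute value of the chosen barycentric coordinate, which is at least $M$. There
are thus at most $\log_M(V/\vol Q)$ exchanges. A round without an exchange leaves
no candidate and is the last one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
\emph{Number of queries.}
Since $Q_*$ has largest volume, the barycentric coordinates of points of $\mX$
with respect to $Q_*$ lie in $[-1,1]$. So a fresh task has
$V/\vol Q\le2^nn!\,H^n$. By Lemmas~\ref{lem:params} and~\ref{lem:clear}, it
performs at most $2+nJ/2\le M$ rounds. A zoomed task has
\[
V'/\vol Q'=(2M)^n\,n!\,\theta^{-n}\le M^{2n+1},
\]
so it performs at most $2n+2$ rounds.

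Each round contains at most one zoom. Consider a fresh task together with all
tasks reached from it by zooms alone. The number of these tasks and the total
number of their rounds are each at most $M\sum_{j=0}^J(2n+2)^j\le M^2$.

There are at most $(2M^{11})^n\le M^{12n}$ grid points. Lifts use tuples of
length $r+2\le n+1$, so a round calls at most $M^{12n(n+1)}$ fresh tasks. Queries
are made only by terminal tasks, one each. Let $N_r$ be the largest number of
queries made while clearing a fresh task of rank $r$, and put $N_{n+1}=0$. Then
\[
N_r\le M^2\big(1+M^{12n(n+1)}N_{r+1}\big).
\]
Hence $N\le N_0\le M^{O(n^3)}=\exp(O_n(J))$, and \eqref{eq:J} gives the stated
bound.

\emph{The weights.}
Before any query, the constant function $1$ is a candidate for the root, so
$N\ge1$. Let $\mathcal V\subset\R^N$ be the set of vectors
$\big(F(x_t)-F(x_t^+)\big)_t$, where $F$ ranges over the continuous convex
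functions from $\mX$ to $[0,1]$. This set is nonempty and convex.

If such an $F$ were $\epsilon$-descending, then $1+(F-1)/M$ would be a candidate
for the root, which is cleared. So $\mathcal V$ is disjoint from
$[\epsilon,\infty)^N$. By separation there is $\alpha\ne0$ with
$\alpha^Tv\le\alpha^Tu$ for all $v\in\mathcal V$ and $u\in[\epsilon,\infty)^N$.
This forces $\alpha\ge0$. Normalize so that $\sum_t\alpha_t=1$, and take
$u=(\epsilon,\dots,\epsilon)$. We obtain $\alpha^Tv\le\epsilon$ on $\mathcal V$.
For nonconstant $F$, apply this to $(F-\min_\mX F)/\osc F$ to get
\eqref{eq:cert}. For constant $F$, \eqref{eq:cert} is trivial.
\end{proof}

\section{Positive adaptive Runge-Kutta convergence result}

We turn the certificate into a feasible point by averaging the atoms, as is done
with certificates in \citet{cox} and \citet{halbey}.

\begin{lemma}
\label{lem:average}
Let $\mX$ have diameter $\rho$, and let $\Delta\in(0,1/2]$. Run the procedure of
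Theorem~\ref{thm:descent} on $\mX$ with accuracy $\Delta^2$, and answer the query
$x_t$ by
\[
x_t^+=x_t+\Delta(s_t-x_t),\qquad s_t=s(x_t).
\]
If all the atoms $s_t$ lie in $\mX$, then $\hat x=\sum_t\alpha_ts_t$ satisfies
$f(\hat x)-f^*\le\Delta L\rho^2$.
\end{lemma}

\begin{proof}
Let $F(x)=f(x)-\nabla f(\hat x)^Tx$. This function is convex and $L$-smooth, and
its gradient vanishes at $\hat x\in\mX$. So $\osc F\le L\rho^2/2$. By smoothness,
\[
F(x_t)-F(x_t^+)\ge\Delta\,\nabla F(x_t)^T(x_t-s_t)-\Delta^2L\rho^2/2 .
\]
Inequality \eqref{eq:cert} holds for all continuous convex functions at once, so
it applies to $F$ even though $F$ depends on $\alpha$. It yields
\begin{equation}
\sum_t\alpha_t\nabla F(x_t)^T(x_t-s_t)\le\Delta L\rho^2 .
\label{eq:gap}
\end{equation}
By convexity of $f$ and the definition of $s_t$,
\begin{align*}
f^*&\ge f(x_t)+\nabla f(x_t)^T(s_t-x_t)\\
&\ge f(\hat x)+\nabla f(\hat x)^T(x_t-\hat x)+\nabla f(x_t)^T(s_t-x_t)\\
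&=f(\hat x)+\nabla f(\hat x)^T(s_t-\hat x)-\nabla F(x_t)^T(x_t-s_t).
\end{align*}
Average with the weights $\alpha_t$. The middle term vanishes, and \eqref{eq:gap}
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
Apply Lemma~\ref{lem:average} with $\mX=\mD$ and $\Delta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
The first stage computes $s_0=s(x^{(0)})$. By smoothness and convexity,
\begin{equation}
f(s_0)\le f(x^{(0)})+\nabla f(x^{(0)})^T(s_0-x^{(0)})
+\tfrac L2\|s_0-x^{(0)}\|^2
\le f^*+\tfrac L2\|s_0-x^{(0)}\|^2 .
\label{eq:first}
\end{equation}
If $s_0=x^{(0)}$, return it. Otherwise let $R\le D$ be the largest distance from
$x^{(0)}$ to an atom seen so far. Let $\mX$ be the closed ball of radius $2R$
about $x^{(0)}$, taken inside the affine hull of $x^{(0)}$ and these atoms. Run
the procedure of Lemma~\ref{lem:average} on $\mX$ with $\Delta=\epsilon/16$. As
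soon as an atom falls outside $\mX$, update $R$ and $\mX$ and start a new run.

If a run finishes, return its point $\hat x$. Since $\rho\le4D$, its error is at
most $\epsilon LD^2$. Each interruption either raises the dimension of the affine
hull or at least doubles $R$. So if $n+\lceil\log_2(1/\epsilon)\rceil$ runs are
interrupted, then $\|s_0-x^{(0)}\|\le\epsilon D$. In that case return $s_0$,
whose error is at most $\epsilon LD^2$ by \eqref{eq:first}. We may take $C_n$
nondecreasing in $n$. The number of stages is then at most
\[
1+\big(n+\lceil\log_2(1/\epsilon)\rceil\big)
\exp\Big(C_n\sqrt{\log(256/\epsilon^2)}\Big)
\le\exp\Big(C_n'\sqrt{\log(1/\epsilon)}\Big).
\]

It remains to check that the method has the form \eqref{eq:rk}. Every stage
point, and the output, lies in the affine hull of $x^{(0)}$ and the earlier
atoms. Since $s(\bar x_j)-x^{(0)}=\xi_j+(\bar x_j-x^{(0)})$, induction shows that
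after $i$ stages this hull is contained in
$x^{(0)}+\mathrm{span}\{\xi_1,\dots,\xi_i\}$. This provides coefficients $A_{ij}$
and $\beta_i$ that depend only on the inputs and the stages already seen.
\end{proof}

\end{document}
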